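\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theoreme}{Théorème}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Pd}{\mathcal{P}_d}
\newcommand{\Err}{\mathit{Err}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\title{An elementary proof of consistency for functional SVM\\
by spline interpolation\\[1ex]
\large Une preuve élémentaire de la consistance des SVM fonctionnels\\
par interpolation spline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
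Villa and Rossi showed that a Gaussian Support Vector Machine (SVM), trained on
the derivatives of spline interpolants of sampled functions, is universally
consistent. Their proof rests on Steinwart's consistency theorem and on
martingale convergence. This note gives a short proof that needs neither, nor
any other theorem of learning theory. It consists of a midpoint identity and a
rounding of Taylor coefficients. The convergence is almost sure, and the
parameter $C$ may grow at any polynomial rate. The condition $nC\to\infty$,
absent from the original statement, is shown to be indispensable.

\medskip
\noindent\textbf{Résumé}

\smallskip
\noindent
Villa et Rossi ont établi la consistance universelle d'un SVM gaussien entraîné
sur les dérivées de splines d'interpolation. Nous en donnons une preuve courte
et autonome, fondée sur une identité barycentrique et sur un arrondi de
coefficients de Taylor. La convergence est presque sûre et toute croissance
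polynomiale de $C$ est permise. La condition $nC\to\infty$, absente de l'énoncé
original, ne peut être omise.
\end{abstract}

\section*{Version française abrégée}

Dans \cite{VR}, une fonction observée en $t_1,\dots,t_d$ est classée par un SVM
gaussien $\phi_h^{n,d}$, de paramètre $C_n^d$, appliqué à $Lh$, où $h$ est sa
$L$-spline d'interpolation. Nous redémontrons le résultat principal de
\cite{VR} sous la forme suivante.

\begin{theoreme}
Supposons $X$ bornée dans l'espace $\HH_1$ de noyau reproduisant $K$, et la
famille $(K(t_k,\cdot))_{k\ge1}$ libre et totale dans $\HH_1$. Si, pour tout
$d$, on a $nC_n^d\to\infty$ et $\log(nC_n^d)=o(n^{1/(d+1)})$, alors
$\lim_{d}\lim_{n}\Err\,\phi_h^{n,d}$ est presque sûrement égale à l'erreur de
Bayes.
\end{theoreme}

Deux observations suffisent. Une fonction $g$ à valeurs dans $[-1,1]$ est le
milieu de $\sign g$ et de $2g-\sign g$, ce qui relie le coût charnière à
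l'erreur de Bayes sans espérance conditionnelle. Ensuite, un arrondi dont le
pas double à chaque degré ne laisse que $e^{o(n)}$ fonctions de décision
tronquées, auxquelles s'applique l'inégalité de Hoeffding.

\section{Introduction}

This note concerns the binary classification of smooth functions that are
observed only on a grid. Let $L$ be a linear differential operator of order
$m$. Let $\HH_1$ be a subspace of the Sobolev space $\HH^m([0,1])$, defined by
boundary conditions, which is a reproducing kernel Hilbert space for
$\langle u,v\rangle_1=\int_0^1 Lu\,Lv$, with kernel $K$. The data
$(x_i,y_i)_{i\le n}$ are independent copies of a pair $(X,Y)$ in
$\HH_1\times\{-1,1\}$, and only $\mathbf{x}_i=(x_i(t_1),\dots,x_i(t_d))^T$ and
$y_i$ are available. The error of a (Borel) classifier $\phi$ is
$\Err\,\phi=\PP(\phi(X)\ne Y)$, computed conditionally on the data, and the
Bayes error $\Err^*$ is its infimum. Villa and Rossi \cite{VR} interpolate each
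$x_i$ by a spline $h_i$ and train a Gaussian SVM on the $Lh_i$, with parameter
$C_n^d=O(n^{1-\beta_d})$, $0<\beta_d<1/d$. Their theorem says that its error
tends to $\Err^*$ when $n\to\infty$ and then $d\to\infty$. One must also require
$nC_n^d\to\infty$, since the statement is false otherwise
(Proposition~\ref{prop:nec}).

The proof in \cite{VR} leaves the limit in $n$ to Steinwart's theorem
\cite{St02}, and the later work \cite{RV11} also takes finite-dimensional
consistency as given. The short arguments by stability or Rademacher averages
(see \cite{SC}) require $C_n^d\to0$, so they do not reach the stated range. That
range can be reached by combining the error analysis of clipped SVM with offset
\cite{CWYZ,WZ}, covering numbers of Gaussian spaces \cite{Zhou,Kuhn}, universality
\cite{St01} and Zhang's inequality \cite{Zhang}. From this line of work we keep
the plan: clip, compare with a fixed function, and take a union bound. What we
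simplify is its ingredients. A midpoint identity removes all conditional
expectations, including the martingale of \cite{VR}. A single rounding replaces
both the covering number theorem and the estimate of the optimal offset.

Apart from dominated convergence and the Borel--Cantelli lemma, the proof uses
three classical facts. Polynomials are uniformly dense in the continuous
functions on a cube (Weierstrass). Bounded continuous functions are dense in
$L^1(\mu)$ for any Borel probability $\mu$ on a metric space. The mean of $n$
independent copies of a variable with values in $[0,2]$ differs from its
expectation by more than $\eps$ with probability at most $2e^{-n\eps^2/2}$
(Hoeffding \cite{Hoef}). We write $[t]=\max(-1,\min(t,1))$ for clipping, and set
$\sign0=1$.

\section{$L$-spline interpolation}

Let $\Pd$ be the orthogonal projection of $\HH_1$ onto
$V_d=\mathrm{Span}\{K(t_k,\cdot),\ k\le d\}$. Since
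$x(t_k)=\langle x,K(t_k,\cdot)\rangle_1$, a function $u\in\HH_1$ agrees with $x$
at $t_1,\dots,t_d$ exactly when $\Pd u=\Pd x$. The $L$-spline of $x$, that is,
its interpolant of least norm \cite{BR}, is therefore $h=\Pd x$. We denote by
$\Err_d^*$ the Bayes error of the pair $(\Pd X,Y)$.

The following description of the Bayes error serves for both limits.
Inequality \eqref{eq:zhang} is due to Zhang \cite{Zhang}. It is usually proved
by conditioning on $Z$.

\begin{lemma}\label{lem:mid}
Let $Z$ be a random variable in a metric space $E$, and let $e^*$ be the Bayes
error of $(Z,Y)$. For Borel $g:E\to[-1,1]$, put $R(g)=\E(1-Yg(Z))$. Then
\begin{equation}\label{eq:zhang}
\PP(\sign g(Z)\ne Y)+e^*\le R(g),
\end{equation}
and $2e^*$ is the infimum of $R(g)$ over continuous $g:E\to[-1,1]$.
\end{lemma}

\begin{proof}
Let $R^*$ be the infimum of $R$ over Borel $g$. A classifier $\phi$ has
$R(\phi)=2\PP(\phi(Z)\neq Y)$, so $R^*\le2e^*$. Now $g$ is the midpoint of
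$\sign g$ and $2g-\sign g$, and both take values in $[-1,1]$. As $R$ is affine,
\[
R(g)=\tfrac12R(\sign g)+\tfrac12R(2g-\sign g)
\ \ge\ \PP(\sign g(Z)\ne Y)+\tfrac12R^* .
\]
Taking the infimum over $g$ gives $R^*\ge e^*+\frac12R^*$. Hence $R^*=2e^*$, and
\eqref{eq:zhang} follows. Finally, $R$ is continuous for the $L^1$ norm of the
law of $Z$. In that norm $g$ is a limit of continuous functions, and clipping
them can only bring them closer to $g$.
\end{proof}

The cost of interpolation now vanishes by dominated convergence. This is the
statement obtained with a martingale in \cite{VR}; see \cite{FG} for the
continuity of the Bayes error in general.

\begin{lemma}\label{lem:d}
Assume that
\begin{itemize}
\item[\bf(H1)] $X$ takes its values in $\HH_1$;
\item[\bf(H2)] the points $(t_k)_{k\ge1}$ of $[0,1]$ are such that every matrix
$\mathbf{K}_d=(K(t_i,t_j))_{i,j\le d}$ is positive definite and $\bigcup_dV_d$
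is dense in $\HH_1$.
\end{itemize}
Then $\Err_d^*\to\Err^*$ as $d\to\infty$.
\end{lemma}

\begin{proof}
A classifier based on $\Pd X$ is a classifier based on $X$, so
$\Err_d^*\ge\Err^*$. The $V_d$ increase and have dense union, so $\Pd X\to X$.
For continuous $g:\HH_1\to[-1,1]$, Lemma~\ref{lem:mid} and dominated convergence
give
\[
2\Err_d^*\le\E\bigl(1-Yg(\Pd X)\bigr)\longrightarrow\E\bigl(1-Yg(X)\bigr).
\]
By Lemma~\ref{lem:mid} again, the infimum of this limit over $g$ is $2\Err^*$.
\end{proof}

\section{SVM on derivatives}

In this section $d$ and $\gamma>0$ are fixed, and $\mathbf{K}_d$ is positive
definite. The functions $\sum_k(\mathbf{K}_d^{-1/2})_{jk}K(t_k,\cdot)$,
$j\le d$, form an orthonormal basis of $V_d$, in which $h=\Pd x$ has coordinates
$\mathbf{K}_d^{-1/2}\mathbf{x}$. Put
$z(x)=\sqrt{2\gamma}\,\mathbf{K}_d^{-1/2}\mathbf{x}\in\R^d$ and $z_i=z(x_i)$.
For multi-indices $a\in\{0,1,\dots\}^d$, of degree $|a|=a_1+\dots+a_d$, define
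as in \cite{St01}
\[
\psi_a(z)=e^{-\|z\|^2/2}\,\frac{z^a}{\sqrt{a!}},\qquad
\Psi(z)=(\psi_a(z))_a .
\]
If $h,h'$ are the splines of $x,x'$, and $z=z(x)$, $z'=z(x')$, expanding
$e^{\langle z,z'\rangle}$ gives
\[
e^{-\gamma\|Lh-Lh'\|_{L^2}^2}=e^{-\|z-z'\|^2/2}
=\langle\Psi(z),\Psi(z')\rangle_{\ell^2}.
\]
So $\Psi$ is a feature map for the Gaussian kernel on derivatives, and
$\|\Psi(z)\|=1$. For $w\in\ell^2$ and $b\in\R$, let
$f_{w,b}=\langle w,\Psi\rangle+b$. The SVM with parameter $C>0$ is
$\phi_h^{n,d}(x)=\sign f_n(z(x))$, where $f_n=f_{w_n,b_n}$ and $(w_n,b_n)$ is any
minimizer of
\begin{equation}\label{eq:svm}
J_n(w,b)=\frac{\|w\|^2}{nC}+\frac1n\sum_{i=1}^n\bigl(1-y_if_{w,b}(z_i)\bigr)_+ .
\end{equation}
This is the usual primal problem \cite[Section 3.1]{RV06}.\footnote{An optimal
$w$ lies in the span of the $\Psi(z_i)$, so the classifier depends only on the
kernel. The problem displayed in \cite{VR} is the dual one. With the factors
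$y_iy_j$ restored in its quadratic term, it is the dual of \eqref{eq:svm} with
$4C$ in place of $C$. A constant factor in $C$ affects none of the hypotheses.}
From $J_n(w_n,b_n)\le J_n(0,0)=1$ we get
\begin{equation}\label{eq:norm}
\|w_n\|\le\sqrt{nC}.
\end{equation}

The next lemma shows that, up to $\eps$, there are few clipped decision
functions. The order $(\log W)^{d+1}$ goes back to Zhou \cite{Zhou}. Sharper
bounds are derived from the same $\psi_a$ in \cite{Kuhn,SF}, by truncating the
series, estimating its tail and covering a finite-dimensional ball. For our
purpose it is enough to round, with a step that doubles at each degree.

\begin{lemma}\label{lem:round}
Let $Q=[-\rho,\rho]^d$ and $0<\eps\le1$. There is a constant $c=c(d,\rho,\eps)$
with the following property. For every $W\ge2$, there is a set $\mathcal{G}$ of
at most $\exp(c(\log W)^{d+1})$ continuous functions $Q\to[-1,1]$ such that each
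$[f_{w,b}]$ with $\|w\|\le W$ and $b\in\R$ is uniformly within $\eps$, on $Q$,
of an element of $\mathcal{G}$.
\end{lemma}

\begin{proof}
On $Q$,
\[
1+\sum_a2^{|a|}|\psi_a|\ \le\
S:=1+\Bigl(\sum_{k\ge0}\frac{(2\rho)^k}{\sqrt{k!}}\Bigr)^d<\infty .
\]
Put $\delta=\eps/S$ and $T=(W+1)/\delta$. Since $|\langle w,\Psi\rangle|\le W$,
the function $[f_{w,b}]$ equals $1$ for all $b\ge W+1$ and $-1$ for all
$b\le-W-1$. We may thus assume $|b|\le W+1$.

Round $b$ toward zero to a multiple of $\delta$, and each $w_a$ toward zero to a
multiple of $2^{|a|}\delta$. This moves $f_{w,b}$, hence $[f_{w,b}]$, by at most
$\delta S=\eps$ on $Q$. Every $w_a$ with $2^{|a|}>T$ becomes zero. There are at
most $(1+\log_2T)^d$ other coefficients $w_a$, and each of them, like $b$, has
at most $2T+1$ possible rounded values. The clipped rounded functions therefore
form a set $\mathcal{G}$ of cardinality at most $(2T+1)^{1+(1+\log_2T)^d}$.
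\end{proof}

We can now prove consistency on a fixed grid.

\begin{lemma}\label{lem:n}
Assume that
\begin{itemize}
\item[\bf(H3)] $nC_n^d\to\infty$ and $\log(nC_n^d)=o(n^{1/(d+1)})$ as
$n\to\infty$;
\item[\bf(H4)] $X$ is bounded in $\HH_1$.
\end{itemize}
Then the SVM with $C=C_n^d$ satisfies $\Err\,\phi_h^{n,d}\to\Err_d^*$ almost
surely as $n\to\infty$.
\end{lemma}

\begin{proof}
By (H4), $Z=z(X)$ takes its values in a cube $Q=[-\rho,\rho]^d$. It is the image
of $\Pd X$ under a linear isomorphism, so $(Z,Y)$ has Bayes error $\Err_d^*$.
Let $R$ be as in Lemma~\ref{lem:mid} with $E=Q$, and let
$R_n(g)=\frac1n\sum_i(1-y_ig(z_i))$. Fix $0<\eps\le1$.

\smallskip\noindent\emph{1. Comparison.}
By Lemma~\ref{lem:mid}, some continuous $g:Q\to[-1,1]$ has
$R(g)\le2\Err_d^*+\eps$. Choose a polynomial $p$ within $\eps$ of
$e^{\|z\|^2/2}g$ on $Q$. Then $e^{-\|z\|^2/2}p=f_{v,0}$ for a finitely supported
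$v$, and $|f_{v,0}-g|\le\eps$ on $Q$. For $y=\pm1$ we have
$1-y[f_n]\le(1-yf_n)_+$ and $(1-yf_{v,0})_+\le1-yg+\eps$. Hence
\begin{equation}\label{eq:comp}
R_n([f_n])\le J_n(w_n,b_n)\le J_n(v,0)\le R_n(g)+\eps+\frac{\|v\|^2}{nC_n^d}.
\end{equation}

\smallskip\noindent\emph{2. Union bound.}
For large $n$, let $\mathcal{G}_n$ be the set given by Lemma~\ref{lem:round} for
$W=\sqrt{nC_n^d}$. It does not depend on the data, and
$\#\mathcal{G}_n=e^{o(n)}$ by (H3). By Hoeffding's inequality,
\[
\PP\Bigl(\max_{u\in\mathcal{G}_n\cup\{g\}}|R_n(u)-R(u)|>\eps\Bigr)
\le2(\#\mathcal{G}_n+1)e^{-n\eps^2/2},
\]
which is summable. So, almost surely, this maximum is at most $\eps$ for all
large $n$. By \eqref{eq:norm}, $[f_n]$ is within $\eps$ of an element of
$\mathcal{G}_n$, and therefore $R([f_n])\le R_n([f_n])+3\eps$ for these $n$.

\smallskip
For the same $n$, since $\sign[f_n]=\sign f_n$, inequalities \eqref{eq:zhang}
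and \eqref{eq:comp} give
\[
\Err\,\phi_h^{n,d}+\Err_d^*\le R([f_n])
\le R(g)+5\eps+\frac{\|v\|^2}{nC_n^d}
\le2\Err_d^*+6\eps+\frac{\|v\|^2}{nC_n^d}.
\]
The last term tends to $0$ by (H3), and $\Err\,\phi_h^{n,d}\ge\Err_d^*$ always.
Taking $\eps=1,\frac12,\frac13,\dots$ completes the proof.
\end{proof}

\section{Consistency}

The theorem of Villa and Rossi is the conjunction of the two limits.

\begin{theorem}\label{th:main}
Assume {\bf(H1)}, {\bf(H2)}, {\bf(H4)}, and {\bf(H3)} for every $d$. Then, for
every $\gamma>0$, almost surely,
\[
\lim_{d\to\infty}\lim_{n\to\infty}\Err\,\phi_h^{n,d}=\Err^* .
\]
In particular, this holds when $nC_n^d\to\infty$ and $C_n^d=O(n^{1-\beta_d})$
with $0<\beta_d<1/d$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:n}, outside a countable union of null sets, the inner limit
equals $\Err_d^*$ for every $d$. By Lemma~\ref{lem:d}, $\Err_d^*\to\Err^*$.
Finally, a polynomial bound on $C_n^d$ together with $nC_n^d\to\infty$ gives
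$\log(nC_n^d)=O(\log n)$, hence (H3).
\end{proof}

\begin{remark}
Errors lie in $[0,1]$, so for any measurable choice of minimizer the inner limit
also holds in probability and in mean. The theorem covers the exponent
$1-\beta_d$ printed in \cite{VR} as well as the exponent $\beta_d-1$ used in
\cite{St02}.
\end{remark}

\begin{remark}
An upper bound on $C_n^d$ cannot suffice alone. The choice $C_n^d=1/n$ satisfies
$C_n^d=O(n^{1-\beta_d})$, yet the following example makes the double limit
equal to $1/3$ while $\Err^*=0$. It also shows that, for any sequence with
$nC_n^d\not\to\infty$, the conclusion of Lemma~\ref{lem:n} fails for some
distribution.
\end{remark}

\begin{proposition}\label{prop:nec}
Assume {\bf(H2)} and let $M>0$. There is a pair $(X,Y)$, with $X$ bounded and
$\Err_d^*=\Err^*=0$ for all $d$, such that almost surely, for all large $n$ and
all $d$, the inequality $nC_n^d\le M$ implies $\Err\,\phi_h^{n,d}=1/3$.
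\end{proposition}

\begin{proof}
Let $(X,Y)$ equal $(0,1)$ with probability $2/3$ and $(\theta K(t_1,\cdot),-1)$
with probability $1/3$. The two values of $X$ are distinct and belong to every
$V_d$, so the Bayes errors vanish. Call $z^+$ and $z^-$ their images under $z$,
and take $\theta>0$ so small that
\[
\|\Psi(z^+)-\Psi(z^-)\|^2=2-2e^{-\gamma\theta^2K(t_1,t_1)}<1/M .
\]
If $nC_n^d\le M$, then $|f_n(z^+)-f_n(z^-)|<1$ by \eqref{eq:norm}. Almost
surely, the label $1$ is in a strict majority for all large $n$. Then
$f_n(z^+)\ge1$, since otherwise a small increase of $b_n$ would lower $J_n$.
Hence $f_n(z^-)>0$, and both points receive the label $1$.
\end{proof}

\end{document}
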